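# Oracle-Efficient Experimental Design with Applications to Minimax-Optimal Batched Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched linear bandits whose action sets are drawn i.i.d. from an unknown distribution and can be accessed only by maximizing linear functions over them. Batched algorithms with near-optimal regret enumerate the actions or a net of parameters. The best oracle-efficient one has regret $\tilde O(d^{3/2}\sqrt T)$, a factor $\sqrt d$ above the lower bound. We close this gap. Since G-optimal designs cannot be approximated well through the oracle, we replace the intractable Frank–Wolfe step by a randomly perturbed linear maximization, and show that this step certifies a weaker but sufficient design criterion. The resulting algorithm has expected regret $O(\sqrt{dT\min\{d,\log K\}})$ for $T\ge d^2$, where $K\le\infty$ bounds the number of actions per round. It uses $\log_2\log_2T+O(1)$ batches and at most two oracle calls per action set. The regret is minimax optimal up to a constant factor. We also determine the optimal regret for every smaller number of batches, up to one extra batch when the distribution is unknown.

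## 1 Introduction

We study stochastic linear bandits with large action sets and few policy updates. In each of $T$ rounds, a learner receives a set of vectors in $\mathbb R^d$, selects one, and earns a noisy linear reward. In routing or slate recommendation, the actions are paths or matchings. They are too numerous to list, but a linear function can be maximized over them quickly. The learner is often also limited to a few *batches*, between which it may revise its policy.

Each restriction is well understood separately. If the actions can be listed, $O(\log\log T)$ batches suffice for near-optimal regret (Ruan et al., 2021; Zhang et al., 2025). If the policy may change in every round, a linear optimization oracle suffices for regret $O(d\sqrt T)$ (Gopalan, 2026). Under both restrictions, the best bound we know of is $\tilde O(d^{3/2}\sqrt T)$, due to Hanna et al. (2023b), while the lower bound is $\Omega(d\sqrt T)$.

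The gap comes from experimental design. A batched learner must plan its exploration in advance, and the standard plan is a G-optimal design. Computing one requires maximizing a convex quadratic over the actions. Oracle-efficient methods substitute a barycentric spanner, which inflates the worst-case variance from $d$ to $d^2$. This inflation is unavoidable up to a logarithm (Proposition 3.1).

In this paper, we do not control the variance of every action. We control only the actions that the oracle returns under a Gaussian perturbation of the current estimate. This suffices because the least-squares error is sub-Gaussian, and hence dominated by such a perturbation in the convex order.

We obtain three results.

- **An oracle-efficient design.** One pass over a sample of action sets, with one oracle call for each, produces a policy that is both nearly greedy and sufficiently informative (Theorem 3.3).

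- **Minimax regret with few batches.** Write $\ell=\min\{d,\log_2K\}$. We obtain expected regret $O(\sqrt{d\ell T})$ with $\log_2\log_2T+O(1)$ batches, and a high-probability version (Theorem 4.3 and Corollary 4.4). This removes the factor $\sqrt d$ from the oracle-efficient bound. It also removes all extra logarithms from the bounds of batched algorithms that enumerate.

- **The batch–regret trade-off.** With $B$ batches the regret is $O\big(d\ell\,(T/d\ell)^{1/(2-2^{1-B})}\big)$. One more batch is used if the distribution of the action sets is unknown. A lower bound matches this rate up to an absolute constant for $T\ge d^3/\ell$ (Theorem 4.5).

## 2 Related Work

**Batched bandits.** Perchet et al. (2016) and Gao et al. (2019) found the exponent $1/(2-2^{1-B})$ for multi-armed bandits. For i.i.d. action sets, Ruan et al. (2021) obtained near-optimal regret with $O(\log\log T)$ batches, and Zhang et al. (2025) determined the trade-off for every number of batches up to logarithms. Both take time at least linear in $K$, as does the fixed-set algorithm of Yu and Oh (2025). The reduction of Hanna et al. (2023a) handles infinite sets through an exponentially large net. For a fixed set, phased elimination with G-optimal designs was recently shown to have regret $O(d\sqrt T)$ (*Arm Elimination is Optimal for Linear Bandits*, 2026).

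**Oracle-efficient linear bandits.** Thompson sampling has regret $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). Methods based on barycentric spanners (Awerbuch and Kleinberg, 2004) attain the same rate (Zhu et al., 2022; Hanna et al., 2023b). Hazan and Karnin (2016) obtain $\tilde O(d\sqrt T)$ on a fixed convex set by log-concave sampling, and Gopalan (2026) obtains $O(d\sqrt T)$ with one oracle call per round. These last two algorithms are fully sequential.

**Experimental design.** Gaussian-width design criteria were developed by Katz-Samuels et al. (2020) and used for regret minimization by Wagenmaker et al. (2021). Lee and Oh (2026) replace an intractable Frank–Wolfe step by a tractable surrogate, for multinomial logit designs at an independently estimated nominal parameter. We use this technique with a different surrogate and criterion. Deploying a mixture of policies generated by a simulated pass over stored contexts is due to Zanette et al. (2021) and Zhang et al. (2025). Our clipping step and Lemma C.3 follow the latter paper.

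## 3 Experimental Design with a Linear Optimization Oracle

### 3.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the positive semidefinite order. The letter $g$ denotes a standard Gaussian vector independent of everything else. Running times count real arithmetic operations and Gaussian draws.

### 3.2 Oracle Model and G-Optimal Design

**Action sets and policies.** Let $\mathcal D$ be a distribution over nonempty compact subsets of the unit ball of $\mathbb R^d$. Each set has at most $K$ elements, where $2\le K\le\infty$, and we put
$$\ell:=\min\{d,\log_2K\}.$$
A fixed action set corresponds to a point mass. The learner accesses a current or past set $A$ only through a measurable map
$$\mathsf{LO}(A,\theta)\in\operatorname*{argmax}_{a\in A}\langle a,\theta\rangle .$$
A *policy* $\pi$ maps each set $A$ to a random element $\pi(A)\in A$. With $A\sim\mathcal D$, define
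$$h(\theta):=\mathbb E\max_{a\in A}\langle a,\theta\rangle,\qquad \Delta(\pi,\theta):=h(\theta)-\mathbb E\langle\pi(A),\theta\rangle,\qquad \mathcal I(\pi):=\mathbb E\,\pi(A)\pi(A)^\top .$$
The function $h$ is convex and $1$-Lipschitz. The gap $\Delta(\pi,\theta)\ge0$ is the expected one-round regret of $\pi$ under $\theta$.

**G-optimal design.** For a fixed spanning set $A$, the minimum of $\max_{a\in A}\|a\|^2_{\mathcal I(\pi)^{-1}}$ over $\pi$ is $d$ (Kiefer and Wolfowitz, 1960). The Frank–Wolfe method approaches this value by repeatedly moving the current matrix $M$ toward $aa^\top$, where
$$a\in\operatorname*{argmax}_{a\in A}\|a\|_{M^{-1}}^2. \tag{1}$$

**Computational challenge.** No efficient use of $\mathsf{LO}$ gives a comparable guarantee. The reason is the hidden-point obstruction familiar from computing radii of convex bodies (Brieden et al., 2001).

**Proposition 3.1 (G-optimality is out of reach).** *Suppose a randomized algorithm makes at most $q\ge1$ oracle calls and always outputs a distribution $\pi$ on the given set. If $2\ln(4q)\le d$, there is a set $A$ on which, with probability at least $1/2$,*
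$$\max_{a\in A}\|a\|^2_{\mathcal I(\pi)^{-1}}\ge\frac{d^2}{8\ln(4q)}.$$

The left side is read as $\infty$ when $\mathcal I(\pi)$ is singular. Appendix A contains the proofs for this section.

### 3.3 A Surrogate Step via Gaussian Perturbation

Fix a nominal parameter $\theta_0$ and a scale $\sigma>0$. For $M\succ0$, define
$$W(M):=\mathbb E\,h(\theta_0+\sigma M^{-1/2}g)-h(\theta_0)\ \ge0 .$$
This is the apparent gain in value caused by a Gaussian estimation error of covariance $\sigma^2M^{-1}$. We seek a policy $\pi$ for which both $\Delta(\pi,\theta_0)$ and $W(\mathcal I(\pi))$ are small.

In place of (1), we use the policy
$$\pi_M(A):=\mathsf{LO}\big(A,\ \theta_0+\sigma M^{-1/2}g\big). \tag{2}$$
It may be a poor maximizer of (1). Nevertheless, its Frank–Wolfe score $\operatorname{tr}(M^{-1}\mathcal I(\pi_M))$ controls our criterion.

**Lemma 3.2 (Surrogate certificate).** *For $M\succ0$, $A\sim\mathcal D$, and $a=\mathsf{LO}(A,\theta_0+\sigma M^{-1/2}g)$,*
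$$\Delta(\pi_M,\theta_0)+W(M)=\sigma\,\mathbb E\langle a,M^{-1/2}g\rangle\le\sigma\sqrt{5\ell\,\operatorname{tr}\big(M^{-1}\mathcal I(\pi_M)\big)} .$$

If the score is $O(d)$, both quantities on the left are $O(\sigma\sqrt{d\ell})$. If it is much larger, moving $M$ toward $\mathcal I(\pi_M)$ increases $\ln\det M$, which cannot continue for long.

### 3.4 Frank–Wolfe Algorithm with the Surrogate Step

Algorithm 1 uses $N$ stored action sets to plan $n$ future rounds.

> **Algorithm 1: Perturbed Frank–Wolfe design**
>
> **Input:** $\theta_0$, $\sigma$, sets $A_1,\dots,A_N$, target size $n$, confidence parameter $L$.
>
> **Initialize:** $M_0=I/n$, $\ \eta=L/N$, $\ \tau=N/(8L^2)$.
>
> **For** $i=1,\dots,N$:
> 1. Draw $g_i\sim\mathcal N(0,I)$ and set $a_i=\mathsf{LO}(A_i,\theta_0+\sigma M_{i-1}^{-1/2}g_i)$.
> 2. Clip it to $b_i=a_i/\max\{1,\|a_i\|_{M_{i-1}^{-1}}/\sqrt\tau\}$.
> 3. Set $M_i=\big(M_{i-1}+\eta(b_ib_i^\top+I/n)\big)/(1+\eta)$.
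>
> **Output:** the policy $\hat\pi$ that draws $i$ uniformly from $\{1,\dots,N\}$ and follows $\pi_{M_{i-1}}$.

**Theorem 3.3 (Design guarantee).** *Let $n\ge\max\{d,N\}$ and $L\ge2\ln(n+1)$. Run Algorithm 1 on i.i.d. sets from $\mathcal D$. Apply $\hat\pi$ independently to $n$ fresh sets, obtaining $a'_1,\dots,a'_n$, and let $V=I+\sum_ta'_ta_t'^\top$. With probability at least $1-3nde^{-L}$,*
$$\Delta(\hat\pi,\theta_0)+W(16V/n)\le\Gamma\,\sigma\sqrt{d\ell},\qquad \Gamma:=7+224\,L^{5/2}\,\frac{\sqrt{dn}}{N}.$$
*The left side never exceeds $5\sigma\sqrt{\ell n}$.*

**Discussion of Theorem 3.3.** Roughly $\sqrt{dn}$ stored sets, up to logarithms, make $\Gamma$ a constant. A short batch can therefore plan a much longer one. The leading term has no logarithm because the constant step size discounts the early, poorly conditioned iterates.

## 4 Batched Linear Bandits with Large Action Sets

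In round $t$, the learner receives an independent set $A_t\sim\mathcal D$, chooses $a_t\in A_t$, and earns $y_t=\langle a_t,\theta^\star\rangle+\zeta_t$, where $\|\theta^\star\|\le1$. The noise $\zeta_t$ is drawn afresh from a law that depends only on $(A_t,a_t)$ and satisfies $\mathbb Ee^{s\zeta_t}\le e^{s^2/2}$ for all $s$. The regret is
$$\mathrm{Reg}_T:=\sum_{t=1}^T\max_{a\in A_t}\langle a-a_t,\theta^\star\rangle .$$

A $B$-batch algorithm fixes a grid $0=t_0\le t_1\le\dots\le t_B=T$ that depends only on $(d,K,T,B)$. Throughout batch $m$ it follows one policy, computed from the first $t_{m-1}$ rounds. Thus the policy cannot adapt even to earlier action sets of the same batch.

**Gaussian comparison.** Call a random vector $Y$ *sub-Gaussian* if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2/2}$ for all $u$. Talagrand's comparison theorem (Talagrand, 1987; Vershynin, 2018, Section 8.6) provides a universal constant $c_\star\ge1$ such that
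$$\mathbb E\max_{u\in U}\langle u,Y\rangle\le c_\star\,\mathbb E\max_{u\in U}\langle u,g\rangle \tag{3}$$
in every dimension, for every sub-Gaussian $Y$ and every finite set $U$. The following consequence takes the place of a confidence bound.

**Lemma 4.1 (Fixed-design comparison).** *Fix $a_1,\dots,a_n$ and observe independent rewards. Let $V=I+\sum_ta_ta_t^\top$, $\hat\theta=V^{-1}\sum_ty_ta_t$, and $X=V^{1/2}(\hat\theta-\theta^\star)$. For every convex Lipschitz $F:\mathbb R^d\to\mathbb R$:*

*(i) $\mathbb E[F(X)+F(-X)]\le2\,\mathbb EF(c_\star g)$.*

*(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(X)+F(-X)\le2\,\mathbb EF\big(2\sqrt{\ln(4/\delta)}\,c_\star g\big).$$

**Changing the nominal parameter.** Designs are computed at an estimate, whereas regret is measured at $\theta^\star$. We relate the two through
$$G(\xi):=h(\theta^\star+2\xi)+h(\theta^\star-2\xi)-2h(\theta^\star)\ \ge0 .$$

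**Lemma 4.2 (Recentering).** *Let $\theta_0=\theta^\star+\xi$. For every policy $\pi$, vector $\xi'$, and $\lambda\in(0,1/2]$:*

*(i) $\Delta(\pi,\theta^\star)\le2\Delta(\pi,\theta_0)+G(\xi)$.*

*(ii) $G(\xi')\le\lambda\big[h(\theta_0+2\xi'/\lambda)+h(\theta_0-2\xi'/\lambda)-2h(\theta_0)\big]+\lambda G(\xi)$.*

This plays the role of the comparison between estimated and true gaps in Simchi-Levi and Xu (2022). Here both inequalities are deterministic, so we can take expectations without first excluding large estimation errors.

### 4.1 Algorithm: Batched Perturbed Design

Put
$$H:=\frac{T}{d\ell},\qquad \alpha_B:=\frac1{2-2^{1-B}},\qquad \mathcal R_B:=d\ell\,H^{\alpha_B},\qquad B^\star:=\lceil\log_2\log_2(4H)\rceil .$$
The algorithm takes an integer $1\le B\le B^\star$ and a multiplier $\kappa\ge1$. It halts as soon as $T$ rounds have been played.

**Step 1: Batch sizes.** Set $\beta=4H^{\alpha_B}$, $x_0=1$, $n_0=d\ell$, and
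$$x_m=\beta\,2^{m-B}\sqrt{x_{m-1}},\qquad n_m=\lceil d\ell\,x_m\rceil,\qquad m=1,\dots,B .$$
Set $L=4\ln(32T)$ and $\hat\theta_0=0$.

**Step 2: Initial action sets.** Store $n_1$ independent sets from $\mathcal D$. If the learner can sample from $\mathcal D$, as it can for a fixed action set, this takes no rounds. Otherwise it uses one preliminary batch of $n_1$ rounds, playing $\mathsf{LO}(A_t,0)$.

Steps 3 and 4 are then repeated for $m=1,\dots,B$.

**Step 3: Design at $\hat\theta_{m-1}$.** Obtain $\hat\pi_m$ by running Algorithm 1 on the stored sets with
$$\theta_0=\hat\theta_{m-1},\qquad \sigma=\sigma_m:=\frac{16\kappa c_\star}{\sqrt{n_{m-1}}},\qquad n=n_m .$$

**Step 4: Play and estimate.** Follow $\hat\pi_m$ for $2n_m$ rounds. From the first $n_m$ of them, compute
$$V_m=I+\sum_ta_ta_t^\top,\qquad \hat\theta_m=V_m^{-1}\sum_ty_ta_t .$$
Replace the stored sets by those of the last $n_m$ rounds. These sets are independent of $\hat\theta_m$.

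### 4.2 Regret Bounds

**Theorem 4.3 (Regret, any number of batches).** *Let $T\ge d^2$ and $1\le B\le B^\star$. The algorithm uses at most $B+1$ batches, and at most $B$ if it can sample from $\mathcal D$. It makes $O(T)$ oracle calls and $O(d^3T)$ other operations. For an absolute constant $C$:*

*(i) With $\kappa=1$, we have $\mathbb E\,\mathrm{Reg}_T\le C\,\mathcal R_B$.*

*(ii) With $\delta\in[1/T,1)$ and $\kappa=2\sqrt{\ln(12B/\delta)}$, we have $\mathrm{Reg}_T\le C\kappa\,\mathcal R_B$ with probability at least $1-\delta$.*

**Corollary 4.4 (Minimax regret).** *Let $T\ge d^2$ and let $\mathcal D$ be unknown. With at most $\lceil\log_2\log_2(4T)\rceil+1$ batches and at most two oracle calls per action set,*
$$\mathbb E\,\mathrm{Reg}_T\le2C\sqrt{dT\min\{d,\log_2K\}} .$$

**Discussion of Corollary 4.4.** For arbitrary compact action sets the bound is $O(d\sqrt T)$, compared with $\tilde O(d^{3/2}\sqrt T)$ in Hanna et al. (2023b). In this case the condition $T\ge d^2$ loses nothing, since otherwise $\mathrm{Reg}_T\le2T\le2d\sqrt T$. The improvement is larger when $\log K\ll d$.

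We are not aware of an earlier bound of this order for unknown $\mathcal D$, even with unlimited computation and adaptivity. The i.i.d. assumption matters, because arbitrary sequences of action sets can force an extra factor $\sqrt{\log T}$ (Li et al., 2019). The constant $C$ is large, and we have not optimized it.

**Theorem 4.5 (Lower bound).** *Let $R$ be the worst-case expected regret of a $B$-batch algorithm, which may know $\mathcal D$ and use unlimited computation. If $T\ge d^2$, then $R\ge\frac18\sqrt{d\ell T}$. If $T\ge d^3/\ell$, then $R\ge\frac18\mathcal R_B$. When $\ell=d$, both bounds hold for a single fixed action set.*

**Discussion of Theorem 4.5.** The proof combines the standard hypercube argument with the grid argument of Gao et al. (2019). We include it to obtain a match under our exact assumptions.

For fixed compact action sets and all $T\ge d^2$, the two theorems show that the minimax $B$-batch regret is
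$$\Theta\big(d^2(T/d^2)^{\alpha_B}\big),$$
with constants independent of $d$, $T$, and $B$. Oracle efficiency costs only a constant factor. Since $\alpha_B-\frac12\ge2^{-B-1}$, the lower bound also shows that $\log_2\log_2H-O(1)$ batches are necessary for regret $O(\sqrt{d\ell T})$ when $T\ge d^3/\ell$.

Appendix B contains the proofs for this section.

## 5 Conclusion

A linear optimization oracle cannot produce a near G-optimal design, but it can produce a design that is equally good for minimax regret. This gives an oracle-efficient algorithm with optimal regret and, up to an additive constant, the optimal number of batches. Two refinements remain open. Our lower bound concerns grids fixed in advance. Also, for unknown $\mathcal D$ we discard the rewards of the first batch, whereas Zhang et al. (2025) exploit them by enumerating actions, which matters when $B$ is a small constant.

## A Supplementary Material for Section 3

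### A.1 Proof of Proposition 3.1

Let $r^2=2\ln(4q)/d\le1$, and let $A_0$ be the centered ball of radius $r$. Put $A_u=A_0\cup\{u\}$, where $u$ is uniform on the unit sphere. Let the oracle for $A_u$ answer a query $\theta$ as the oracle for $A_0$ does, unless $\langle u,\theta\rangle>r\|\theta\|$.

Fix the algorithm's randomness and run it on $A_0$. Its queries and its output matrix $M=\mathcal I(\pi)$ are independent of $u$, and $\operatorname{tr}M\le r^2$. By the spherical cap bound, each query distinguishes $A_u$ from $A_0$ with probability at most $e^{-dr^2/2}=1/(4q)$. The two runs therefore coincide with probability at least $3/4$.

By Markov's inequality, $u^\top Mu\le4r^2/d$ with probability at least $3/4$. When both events occur,
$$\|u\|_{M^{-1}}^2\ge\frac1{u^\top Mu}\ge\frac d{4r^2}=\frac{d^2}{8\ln(4q)}.$$
Averaging yields a fixed $u$ for which this has probability at least $1/2$. ∎

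### A.2 Proof of Lemma 3.2

By the choice of $a$,
$$\mathbb E\,h(\theta_0+\sigma M^{-1/2}g)=\mathbb E\langle a,\theta_0\rangle+\sigma\,\mathbb E\langle a,M^{-1/2}g\rangle .$$
Subtracting $\mathbb E\langle a,\theta_0\rangle$ gives the equality. For the inequality, define
$$Z:=\sup_{v\in A\setminus\{0\}}\frac{|\langle M^{-1/2}v,g\rangle|}{\|M^{-1/2}v\|},$$
with $Z=0$ if $A=\{0\}$. Condition on $A$. Since $Z\le\|g\|$, we have $\mathbb EZ^2\le d$. If $K<\infty$, then $\mathbb Ee^{Z^2/4}\le\sqrt2K$, so Jensen's inequality gives $\mathbb EZ^2\le4\ln(\sqrt2K)\le5\log_2K$. Thus
$$\langle a,M^{-1/2}g\rangle\le\|a\|_{M^{-1}}Z,\qquad \mathbb E[Z^2\mid A]\le5\ell . \tag{4}$$
Cauchy–Schwarz completes the proof, because $\mathbb E\|a\|^2_{M^{-1}}=\operatorname{tr}(M^{-1}\mathcal I(\pi_M))$. ∎

### A.3 Proof of Theorem 3.3

Write $\mathbb E_{i-1}$ for expectation given the first $i-1$ iterations. Set
$$S_i=\sum_{j\le i}b_jb_j^\top,\qquad \bar M=\frac1N\sum_{i=1}^NM_{i-1},\qquad \Sigma=\frac In+\frac{S_N}N .$$
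Unrolling the update gives
$$M_i=\frac In+\eta\sum_{j\le i}(1+\eta)^{-(i-j+1)}b_jb_j^\top .$$
Since $\eta\sum_{k\ge1}(1+\eta)^{-k}=1$ and $\|b_j\|\le1$,
$$I/n\preceq M_i\preceq(1+1/n)I,\qquad M_i\preceq I/n+\eta S_i,\qquad \bar M\preceq\Sigma . \tag{5}$$

For any $M\succeq I/n$, Lemma 3.2 bounds both $\Delta(\pi_M,\theta_0)$ and $W(M)$ by $\sigma\sqrt{5\ell n}$. This applies to every $M_i$ and to $16V/n$, which proves the last claim of the theorem.

**Step 1: The average clipped score is $O(d)$.** Let
$$q_i=\|b_i\|^2_{M_{i-1}^{-1}}=\min\{\|a_i\|^2_{M_{i-1}^{-1}},\tau\}.$$
Since $L\ge1$, we have $\eta q_i\le\eta\tau\le1$. The matrix determinant lemma gives
$$\ln\det M_i-\ln\det M_{i-1}\ge\ln(1+\eta q_i)-d\ln(1+\eta)\ge\tfrac12\eta q_i-d\eta .$$
By (5), the left sides sum to at most $d\ln(n+1)\le dL/2$. As $\eta N=L$, it follows that $\sum_iq_i\le3dN$.

Apply Lemma C.3(ii) in dimension one, with upper bound $\tau$. Except with probability $Ne^{-L}$,
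$$\bar q:=\frac1N\sum_i\mathbb E_{i-1}q_i\le6d+\frac{2L\tau}N\le7d . \tag{6}$$

**Step 2: From scores to the design criterion.** Let $Z_i$ be the variable $Z$ of (4) formed from $(A_i,M_{i-1},g_i)$. Since $\|a_i\|_{M_{i-1}^{-1}}\le\sqrt n$,
$$\langle a_i,M_{i-1}^{-1/2}g_i\rangle\le\sqrt{q_i}\,Z_i+\sqrt n\,Z_i\mathbf 1\{q_i=\tau\}.$$
Put $z=\sqrt{5\ell}+\sqrt{2L}\le4\sqrt{\ell L}$. Given $A_i$ and $M_{i-1}$, the variable $Z_i$ is a $1$-Lipschitz function of $g_i$ with mean at most $\sqrt{5\ell}$. Gaussian concentration yields
$$\mathbb E_{i-1}(Z_i-z)_+\le\int_{\sqrt{2L}}^\infty e^{-s^2/2}\,ds\le e^{-L}.$$
Also $Z_i\mathbf 1\{q_i=\tau\}\le zq_i/\tau+(Z_i-z)_+$. The equality in Lemma 3.2 and Cauchy–Schwarz now give, on the event (6),
$$\frac1N\sum_i\big[\Delta(\pi_{M_{i-1}},\theta_0)+W(M_{i-1})\big]
\le\sigma\Big(\sqrt{5\ell\bar q}+\sqrt n\,\frac{z\bar q}\tau+\sqrt n\,e^{-L}\Big)
\le\Gamma\sigma\sqrt{d\ell}. \tag{7}$$
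In the last step, the three terms are at most $6\sqrt{d\ell}$, $\ 224L^{5/2}d\sqrt{\ell n}/N$, and $1$, respectively.

**Step 3: The fresh sample supplies the planned information.** Define $P_i=\tau(I/n+\eta S_{i-1})$. These matrices are predictable and increasing, and
$$b_ib_i^\top\preceq\tau M_{i-1}\preceq P_i,\qquad LP_N\preceq\tau L^2\,\Sigma=\frac N8\Sigma .$$
Let $Q=\frac1N\sum_i\mathbb E_{i-1}b_ib_i^\top$. By Lemma C.3(i), except with probability $Nde^{-L}$, we have $S_N\preceq2NQ+N\Sigma/8$. Substituting $S_N/N=\Sigma-I/n$ gives
$$2Q\succeq\tfrac78\Sigma-I/n . \tag{8}$$

Now condition on the entire run of Algorithm 1. If the fresh action $a'_t$ was generated by $\pi_{M_{i-1}}$, clip it with respect to $M_{i-1}$ and call the result $b'_t$. The matrices $b'_tb_t'^\top$ are i.i.d. with mean $Q$. Each is dominated both by $P_N$ and by $a'_ta_t'^\top$.

Apply Lemma C.3(ii) with the constant upper bound $P_N$, and use $N\le n$ and (8). Except with further probability $nde^{-L}$,
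$$V\succeq I+\frac n2Q-\frac n8\Sigma\succeq\frac34I+\frac{3n}{32}\Sigma\succeq\frac n{16}\bar M .$$

**Step 4: Combining the bounds.** On these events, Lemma C.2 gives
$$W(16V/n)\le W(\bar M)\le\frac1N\sum_iW(M_{i-1}).$$
Moreover, $\Delta(\hat\pi,\theta_0)=\frac1N\sum_i\Delta(\pi_{M_{i-1}},\theta_0)$. The theorem follows from (7), and the three failure probabilities sum to at most $3nde^{-L}$. ∎

## B Supplementary Material for Section 4

### B.1 Proof of Theorem 4.3

**Step 1: Properties of the schedule.** We have $H\ge1$ and $2^{B-1}\le\log_2(4H)$. Hence
$$x_1=\beta2^{1-B}\ge\frac{4\sqrt H}{\log_2(4H)}\ge1 .$$
The ratios $r_m=x_m/x_{m-1}$ satisfy $r_1=x_1$ and $r_m=2\sqrt{r_{m-1}}$. Thus $(x_m)$ and $(n_m)$ are nondecreasing, and $d\ell x_m\le n_m\le2d\ell x_m$.

Unrolling the recursion gives
$$\log_2x_B=\sum_{j=0}^{B-1}2^{-j}(\log_2\beta-j)=\log_2H+\frac2{\alpha_B}-\sum_{j=0}^{B-1}j2^{-j}.$$
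Since $1\le1/\alpha_B\le2$ and $\sum_jj2^{-j}\le2$, we obtain $T\le n_B\le16T$. In particular, the batches cover the horizon. With $\varepsilon_m:=\sqrt{d\ell/n_m}$,
$$\sum_{m=1}^B2n_m\varepsilon_{m-1}\le4d\ell\sum_{m=1}^B\frac{x_m}{\sqrt{x_{m-1}}}\le8d\ell\beta=32\,\mathcal R_B . \tag{9}$$

**Step 2: The factors $\Gamma$ are bounded.** The number of stored sets is $N_1=n_1$, and $N_m=n_{m-1}$ for $m\ge2$. For $m\ge2$, using $r_{m-1}\le x_{m-1}$,
$$\frac{dn_m}{N_m^2}\le\frac{2r_m}{\ell x_{m-1}}\le\frac4{\ell\sqrt{x_{m-1}}}\le\frac4{\ell\sqrt{x_1}} .$$
The final bound also holds for $m=1$, because $d/n_1\le1/(\ell x_1)$. Since $T\ge d^2$,
$$\ell^2x_1\ge\frac{\sqrt{T/d}}{\log_2(4T)}\ge\frac{T^{1/4}}{\log_2(4T)} .$$
In every batch, therefore,
$$\Gamma\le7+448\,L^{5/2}\,T^{-1/16}\log_2^{1/4}(4T)\le\Gamma_0$$
for an absolute constant $\Gamma_0$.

**Step 3: Applying the design guarantee.** For the analysis, let all batches run to completion. This can only increase the regret. Let $W_m$ denote $W(16V_m/n_m)$, formed with $\theta_0=\hat\theta_{m-1}$ and $\sigma=\sigma_m$, and let $D_m=\Delta(\hat\pi_m,\hat\theta_{m-1})$.

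The stored sets are independent of $\hat\theta_{m-1}$, so Theorem 3.3 applies conditionally on $\hat\theta_{m-1}$. Put $C_1=16c_\star(\Gamma_0+1)$. Then
$$D_m+W_m\le(\Gamma_0+1)\sigma_m\sqrt{d\ell}=C_1\kappa\,\varepsilon_{m-1}, \tag{10}$$
except with probability $3n_mde^{-L}\le10^{-4}T^{-2}$.

Inequality (10) also holds in expectation. Indeed, Theorem 3.3 gives the factor $\Gamma_0$ on its good event, and the failure event contributes at most
$$5\sigma_m\sqrt{16\ell T}\cdot10^{-4}T^{-2}\le\sigma_m\sqrt{d\ell}.$$

**Step 4: The error recursion.** Let $\xi_m=\hat\theta_m-\theta^\star$, $G_m=G(\xi_m)$, and
$$\lambda_m=\tfrac12\sqrt{n_{m-1}/n_m}\le\tfrac12 .$$
Condition on the history before batch $m$ and on the sets and actions of that batch. The rewards of the batch are then independent. Define the convex Lipschitz function
$$F(x)=h\big(\hat\theta_{m-1}+2\lambda_m^{-1}V_m^{-1/2}x\big)-h(\hat\theta_{m-1}).$$
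With $X=V_m^{1/2}\xi_m$, Lemma 4.2(ii) states that
$$G_m\le\lambda_m\big(F(X)+F(-X)+G_{m-1}\big).$$
Since $2\kappa c_\star/\lambda_m=\sigma_m\sqrt{n_m}/4$, we have $\mathbb E_gF(\kappa c_\star g)=W_m$. Lemma 4.1 therefore gives
$$G_m\le\lambda_m(2W_m+G_{m-1}). \tag{11}$$
In case (i) this holds in expectation. In case (ii) it holds except with probability $\delta/(3B)$.

Read the rest of this step in expectation in case (i). In case (ii), work on the event that (10) and (11) hold for all $m$. Since $B\le T$ and $\delta\ge1/T$, that event has probability at least $1-2\delta/3$.

We claim that $G_m\le2C_1\kappa\varepsilon_m$. For $m=0$ this follows from $\varepsilon_0=1$ and $G_0\le4$. For the inductive step, (10), (11), and $\lambda_m\varepsilon_{m-1}=\varepsilon_m/2$ give
$$G_m\le\lambda_m\cdot4C_1\kappa\varepsilon_{m-1}=2C_1\kappa\varepsilon_m .$$
By Lemma 4.2(i),
$$\Delta(\hat\pi_m,\theta^\star)\le2D_m+G_{m-1}\le4C_1\kappa\,\varepsilon_{m-1}. \tag{12}$$

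**Step 5: Summing over batches.** Each round of batch $m$ has conditional expected regret $\Delta(\hat\pi_m,\theta^\star)$. The preliminary batch costs at most $2n_1\le16\mathcal R_B$. By (9) and (12), the conditional expected regrets sum to at most
$$(16+128C_1\kappa)\,\mathcal R_B,$$
in the same sense as in Step 4. This proves (i).

For (ii), each one-round regret lies in $[0,2]$. By Lemma C.3(i) in dimension one, $\mathrm{Reg}_T$ is at most twice the sum of the conditional expected regrets plus $2L$, except with probability $Te^{-L}\le\delta/3$. Since $L=O(\sqrt T)=O(\mathcal R_B)$, this proves (ii).

Finally, each round and each iteration of Algorithm 1 takes one oracle call and $O(d^3)$ operations, using a Cholesky factorization to draw the perturbation. Each stored set is used in at most one iteration, so there are at most $T+n_1\le17T$ iterations. ∎

### B.2 Proof of Corollary 4.4

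Take $B=B^\star$ and $\kappa=1$. Then $\alpha_B-\frac12\le2^{-B}\le1/\log_2(4H)$, so
$$\mathcal R_B\le2d\ell\sqrt H=2\sqrt{d\ell T}.$$
Every action set is queried once when it is played and at most once more in Algorithm 1. ∎

### B.3 Proof of Theorem 4.5

Let $k=\lfloor\ell\rfloor\ge\ell/2$ and $J=\lfloor d/k\rfloor$, so that $Jk\ge d/2$. Place a copy of $\{\pm k^{-1/2}\}^k$ on each of $J$ disjoint coordinate blocks, and let $\mathcal D$ be uniform over these sets. Each has $2^k\le K$ elements. Use standard Gaussian noise.

Fix a batch $m$ and a number $s\ge\max\{t_{m-1},d^2\}$. Put $\gamma=\sqrt{d/(8s)}$. Draw the $Jk$ relevant coordinates of $\theta^\star$ uniformly from $\{\pm\gamma\}$ and set the others to zero. Then $\|\theta^\star\|\le1$.

For two parameters that differ in one coordinate, the KL divergence between the laws of the first $t_{m-1}$ rounds is
$$\frac{t_{m-1}}J\cdot\frac{2\gamma^2}k\le\frac{4s\gamma^2}d=\frac12 .$$
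By Pinsker's inequality, their total variation distance is at most $1/2$.

The policy in any round $t\le t_m$ is determined by these data and independent randomness. Hence each coordinate of the offered block receives the wrong sign with probability at least $1/4$. A wrong sign costs $2\gamma/\sqrt k$. Therefore
$$R\ge t_m\,\frac{\gamma\sqrt k}2\ge\frac{t_m}8\sqrt{\frac{d\ell}s}. \tag{13}$$
Taking $m=B$ and $s=T$ proves the first claim.

For the second claim, we also have $R\ge t_1$. To see this, offer one of the cubes in every round, and let $\theta^\star$ be a fixed vertex or its negative with equal probability. Each round of the first batch then has expected regret $1$.

Let $w=H^{\alpha_B}$ and $s_m=d\ell\,w^{2-2^{1-m}}$. Then $s_B=T$. Since $T\ge d^3/\ell$,
$$s_m\ge s_1=\mathcal R_B\ge\sqrt{d\ell T}\ge d^2 .$$
Suppose that $R<\mathcal R_B/8$. Then $t_1<s_1$. If $t_{m-1}<s_{m-1}$, then (13) with $s=s_{m-1}$ gives
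$$t_m\le8R\sqrt{s_{m-1}/(d\ell)}<s_m .$$
By induction $t_B<T$, a contradiction. When $\ell=d$ we have $J=1$, so all these instances share one action set. ∎

### B.4 Proofs of Lemmas for Theorem 4.3

**Proof of Lemma 4.1.** We have $X=V^{-1/2}\sum_t\zeta_ta_t-V^{-1/2}\theta^\star$. Using $\cosh x\le e^{x^2/2}$ and $\|\theta^\star\|\le1$,
$$\mathbb E\cosh\langle u,X\rangle\le\exp\!\big(\tfrac12u^\top(I-V^{-1})u\big)\cosh\langle V^{-1/2}u,\theta^\star\rangle\le e^{\|u\|^2/2}. \tag{14}$$
Thus $\chi X$ is sub-Gaussian, where $\chi$ is an independent uniform sign. Lemma C.1 gives (i).

For (ii), let $\mathcal E$ be the event that the inequality fails, and suppose that $\mathbb P(\mathcal E)>\delta$. Put $\Lambda=\ln(4/\delta)$, and let $Y=\langle v,X\rangle$ for a unit vector $v$. For a scalar standard Gaussian $\omega$ we have $e^{Y^2/4}=\mathbb E_\omega\cosh(\omega Y/\sqrt2)$. So (14) gives $\mathbb Ee^{Y^2/4}\le\sqrt2$, and hence $\mathbb E[e^{Y^2/4}\mid\mathcal E]\le e^\Lambda$.

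If $s^2\le1/2$, Jensen's inequality yields
$$\mathbb E[\cosh(sY)\mid\mathcal E]\le\mathbb E\big[(e^{Y^2/4})^{2s^2}\mid\mathcal E\big]\le e^{2s^2\Lambda}.$$
If $s^2>1/2$, then (14) yields
$$\mathbb E[\cosh(sY)\mid\mathcal E]\le e^{s^2/2}/\delta\le e^{2s^2\Lambda}.$$
So $\chi X/(2\sqrt\Lambda)$ is sub-Gaussian conditionally on $\mathcal E$. Lemma C.1 gives
$$\mathbb E[F(X)+F(-X)\mid\mathcal E]\le2\,\mathbb EF(2\sqrt\Lambda\,c_\star g),$$
which contradicts the definition of $\mathcal E$. ∎

**Proof of Lemma 4.2.** For (i), the function $\phi(s)=\Delta(\pi,\theta^\star+s\xi)$ is convex and nonnegative. Its linear part cancels in a second difference, so
$$G(\xi)=\phi(2)+\phi(-2)-2\phi(0).$$
Convexity gives $\phi(-2)\ge3\phi(0)-2\phi(1)$. Hence $G(\xi)\ge\phi(0)-2\phi(1)$, which is (i).

For (ii), and any vector $u$, write the convex combination
$$\theta^\star+u=\lambda\Big(\theta_0+\frac u\lambda\Big)+\frac\lambda2(\theta^\star-2\xi)+\Big(1-\frac{3\lambda}2\Big)\theta^\star .$$
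Apply convexity of $h$, together with $h(\theta_0)\le\frac12h(\theta^\star+2\xi)+\frac12h(\theta^\star)$. This gives
$$h(\theta^\star+u)-h(\theta^\star)\le\lambda\big[h(\theta_0+u/\lambda)-h(\theta_0)\big]+\frac\lambda2G(\xi).$$
Adding the cases $u=2\xi'$ and $u=-2\xi'$ proves (ii). ∎

## C Technical Lemmas

The first lemma is due to van Handel (2025), building on a tensorization argument of Liu (2025). We derive it from (3) for completeness.

**Lemma C.1 (Convex comparison).** *If $Y$ is sub-Gaussian and $F$ is convex and Lipschitz, then $\mathbb EF(Y)\le\mathbb EF(c_\star g)$.*

*Proof.* By monotone convergence, we may assume that $F(y)=\max_j(\langle u_j,y\rangle+w_j)$ with finitely many indices $j$. Let $j(y)$ be the first maximizing index, and let $\bar w=\mathbb Ew_{j(Y)}$. Fix $\epsilon>0$. Let $\mathcal J_k$ be the nonempty set of sequences $(j_1,\dots,j_k)$ with $\frac1k\sum_iw_{j_i}\ge\bar w-\epsilon$.

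The concatenation of independent copies $Y_1,\dots,Y_k$ is sub-Gaussian. By (3),
$$\mathbb E\max_{\mathcal J_k}\frac1k\sum_i\langle u_{j_i},Y_i\rangle\le\mathbb E\max_{\mathcal J_k}\frac1k\sum_i\langle u_{j_i},c_\star g_i\rangle\le\mathbb EF(c_\star g)-\bar w+\epsilon .$$
By the law of large numbers, $(j(Y_i))_i\in\mathcal J_k$ with probability tending to one. On that event, the maximum on the left is at least $\frac1k\sum_i\langle u_{j(Y_i)},Y_i\rangle$. Both of these variables are bounded in $L^2$ uniformly in $k$, so the complementary event contributes $o(1)$.

The limit inferior of the left side is therefore at least $\mathbb E\langle u_{j(Y)},Y\rangle=\mathbb EF(Y)-\bar w$. Let $\epsilon\to0$. ∎

**Lemma C.2 (Monotonicity and convexity of $W$).** *If $M\succeq M'\succ0$, then $W(M)\le W(M')$. If $\bar M$ is the average of $M_1,\dots,M_N\succ0$, then $W(\bar M)\le\frac1N\sum_iW(M_i)$.*

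*Proof.* Adding an independent centered Gaussian vector cannot decrease the expectation of a convex function. Such an expectation is therefore monotone in the covariance, which gives the first claim.

For the second, put $U_i=\bar M^{-1/2}M_i\bar M^{-1/2}$, so that the $U_i$ average to $I$. The vector $X_i=\bar M^{-1/2}U_i^{-1/2}g$ has covariance $M_i^{-1}$. The scalar inequality $x^{-1/2}\ge(3-x)/2$ shows that
$$U:=\frac1N\sum_iU_i^{-1/2}\succeq I .$$
Hence the average $\bar X$ of the $X_i$ is Gaussian with covariance $\bar M^{-1/2}U^2\bar M^{-1/2}\succeq\bar M^{-1}$. Monotonicity in the covariance and convexity of $h$ give
$$W(\bar M)\le\mathbb E\,h(\theta_0+\sigma\bar X)-h(\theta_0)\le\frac1N\sum_iW(M_i).\qquad∎$$

The last lemma is a version of the concentration inequality of Zhang et al. (2025).

**Lemma C.3 (Matrix concentration with growing upper bounds).** *Let $X_1,\dots,X_N$ be adapted $d\times d$ matrices. Let $0\prec P_1\preceq\dots\preceq P_N$ be predictable, with $0\preceq X_i\preceq P_i$. Put $Y_i=\mathbb E_{i-1}X_i$. For $L>0$, each of the following holds with probability at least $1-Nde^{-L}$:*

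*(i) $\sum_iX_i\preceq2\sum_iY_i+LP_N$.*

*(ii) $\frac12\sum_iY_i\preceq\sum_iX_i+LP_N$.*

*Proof.* Let $E_i$ be the $i$-th partial sum of $X_j-2Y_j$ in case (i), and of $\frac12Y_j-X_j$ in case (ii). Define
$$\Phi(E,P)=\operatorname{tr}\exp(P^{-1/2}EP^{-1/2}).$$
We use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for fixed symmetric $S$ and random symmetric $X$,
$$\mathbb E\operatorname{tr}\exp(S+X)\le\operatorname{tr}\exp(S+\log\mathbb Ee^X).$$

Let a tilde denote multiplication by $P_i^{-1/2}$ on both sides, so that $0\preceq\tilde X_i\preceq I$. Bounding the exponential by its chord, and using $\log x\le x-1$, gives
$$\log\mathbb E_{i-1}e^{\tilde X_i}\preceq(e-1)\tilde Y_i\preceq2\tilde Y_i,\qquad \log\mathbb E_{i-1}e^{-\tilde X_i}\preceq-(1-e^{-1})\tilde Y_i\preceq-\tfrac12\tilde Y_i .$$
The trace exponential is monotone. In both cases, therefore,
$$\mathbb E_{i-1}\Phi(E_i,P_i)\le\Phi(E_{i-1},P_i).$$

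By the Courant–Fischer formula, the $j$-th largest eigenvalue of $P^{-1/2}EP^{-1/2}$ is
$$\max_{\dim\mathcal V=j}\ \min_{0\ne x\in\mathcal V}\ \frac{x^\top Ex}{x^\top Px}.$$
Its positive part does not increase when $P$ increases. Hence $\Phi(E,P_i)\le\Phi(E,P_{i-1})+d$ for $i\ge2$.

Since $\Phi(0,P_1)=d$, induction gives $\mathbb E\,\Phi(E_N,P_N)\le Nd$. If $E_N\not\preceq LP_N$, then $\Phi(E_N,P_N)>e^L$. Markov's inequality completes the proof. ∎
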